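# On the largest gain of parallel multisplitting block iterative methods with a given number of sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much faster than the block Jacobi method a parallel multisplitting of $r$ block AOR sweeps can be, when the orderings and the nonnegative weights are arbitrary and no relaxation parameter exceeds one. For symmetric positive definite M-matrices we determine the largest ratio $\kappa(r)$ of the asymptotic convergence rates within an additive constant 4, for every $r$. In particular, $\kappa(r)=\log r/(\log\log r+o(1))$. The case $\kappa(1)=2$ is Varga's theorem on Gauss–Seidel orderings. Two sweeps can already exceed 2, but scalar weights never do. The upper bounds extend to Hermitian generalized M-matrices and to the block tridiagonal matrices of the Euler equations, provided that the blocks are simultaneously diagonalizable by congruence. Without this proviso, five sweeps can have unbounded gain for Hermitian generalized M-matrices.

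## 1. Introduction

Let
$$Ax=b,\qquad A=[A_{ij}]\in\mathbb C^{km\times km},\tag{1.1}$$
be a linear system with $k\times k$ blocks $A_{ij}$. O'Leary and White [10] proposed to solve such systems by running $r$ splittings in parallel and combining the results through diagonal weighting matrices. Elsner and Mehrmann [4] and Nabben [8] introduced the generalized M- and H-matrices, which arise from the Euler equations.

Zhang, Luo and Xu [13] studied block multisplittings of these matrices. Their Tables 5.1 and 5.2 list the spectral radius for an Euler matrix with $r=1,\dots,6$ splittings. In these tables $r>1$ is never better than $r=1$, and equal weights are always worse. This suggests the question of the present paper: *how much can be gained from $r$ splittings, if they and their weights are chosen as well as possible?*

The splittings must be restricted, since otherwise one of them could solve (1.1) exactly. We use the parallel block AOR method and, as in the examples of [13], let each splitting have its own ordering. Write $A=D-B$, where $D$ is the block diagonal part of $A$. For $s=1,\dots,r$, choose an ordering of the block indices and a set $Q_s$ of pairs $(i,j)$ in which $j$ strictly precedes $i$. Let $L_s$ agree with $B$ in the blocks indexed by $Q_s$ and vanish elsewhere. Let $E_s=\operatorname{diag}(e_s^1I_k,\dots,e_s^mI_k)$ be nonnegative with $\sum_sE_s=I$, and let
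$$0\le\gamma_s\le1,\qquad 0<\omega_s\le1.\tag{1.2}$$
This includes the parameter range of [13, Theorem 3.5]. We call
$$x^{(i+1)}=Tx^{(i)}+Gb,\qquad G=\sum_{s=1}^r\omega_sE_s(D-\gamma_sL_s)^{-1},\qquad T=I-GA\tag{1.3}$$
an *$r$-sweep method*. With $\mu=\rho(D^{-1}B)$, its *gain* is
$$\sigma(T)=\frac{\log\rho(T)}{\log\mu}.$$
Thus one parallel step is asymptotically worth $\sigma(T)$ block Jacobi steps.

For $r=1$ the answer is classical. Varga [11] proved that, for a symmetric nonnegative convergent Jacobi matrix, the Gauss–Seidel method has gain at most 2 in every ordering, with equality for consistent orderings.

For $r>1$, Frommer and Mayer [5] showed that certain Gauss–Seidel multisplittings cannot be faster than the Gauss–Seidel method. The influence of the weights is studied in [1, 12], and single splittings of block Hessenberg M-matrices are compared in [6]. The comparison theorems of Neumann and Plemmons [9] and Elsner [3] use one splitting that bounds all the others entrywise. They give no positive lower bound for $\rho(T)$ when a forward and a backward Gauss–Seidel sweep are both present, because the entrywise minimum of the two splitting matrices is then $A$ itself. We know of no earlier bound on the gain in terms of $r$ for arbitrary orderings and weights.

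Section 2 introduces an explicit function $h(r)\sim\log r/\log\log r$. In Section 3 we prove that the supremum of the gain over symmetric positive definite M-matrices lies between $h(r)$ and $h(r)+4$, and we then turn to generalized M-matrices. Section 4 gives bounds independent of $r$ for matrices from partial differential equations. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Inequalities between matrices or vectors are entrywise, $\mathbf 1$ is the vector of ones, and logarithms are natural. The weights are called *scalar* if every $E_s$ is a multiple of $I$.

**Definition 2.1.** A *Stieltjes matrix* is a real symmetric positive definite matrix with nonpositive off-diagonal entries.

**Definition 2.2** (see [4]). A block matrix $[A_{ij}]$ with Hermitian blocks is a *generalized M-matrix* if its off-diagonal blocks are negative semidefinite and there is a positive vector $u$ such that $\sum_ju_jA_{ij}$ is positive definite for all $i$.

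Let $A$ be a Stieltjes matrix with $B\ne0$. Then $D$ is a Stieltjes matrix, $A^{-1}\ge0$, $D^{-1}\ge0$ and $0<\mu<1$. Put $K_s=\gamma_sL_s$, $W_s=\omega_sE_s$ and $G(t)=\sum_sW_s(D-tK_s)^{-1}$, and define
$$T(t)=I-G(t)(D-tB)=I-\sum_sW_s+t\sum_sW_s(D-tK_s)^{-1}(B-K_s).\tag{2.1}$$
Each $D^{-1}K_s$ is nonnegative and nilpotent. Hence $G(t)$ and $T(t)$ are polynomials with nonnegative matrix coefficients, and $G(t)$ has a positive diagonal for $t\ge0$. In particular $T=T(1)\ge0$. The positive vector $x=A^{-1}\mathbf 1$ satisfies $Tx=x-G\mathbf 1<x$, so $\rho(T)<1$, as is known from [10].

**Definition 2.3.** $\kappa(r)$ is the supremum of $\sigma(T)$ over all $k$ and $m$, all Stieltjes matrices with $B\neq0$, and all $r$-sweep methods.

Since zero weights are allowed, $\kappa$ is nondecreasing.

**Definition 2.4.** For $u\ge1$, let $q(u)$ be the unique solution $q\ge1$ of $q=u(1+\log q)$. Put
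$$\Lambda(u)=1+\log q(u),\qquad H(u)=\int_1^u\Lambda(t)\,dt=\int_1^{q(u)}\frac{\log t}{1+\log t}\,dt.\tag{2.2}$$
Define $h(x)=H^{-1}(\log x)$ for $x\ge1$, and $h(x)=1$ for $0\le x\le1$.

The functions $q$, $\Lambda$ and $H$ are increasing, and
$$e^{\Lambda(u)-1}=q(u)=u\Lambda(u).\tag{2.3}$$
As $u\to\infty$, (2.2) gives $H(u)=q-(1+o(1))q/\log q$. Therefore both $H(u)/u$ and $\log H(u)$ equal $\log q+o(1)$. Since $q(u)\sim u\log u$, we obtain
$$H(u)=u\bigl(\log(u\log u)+o(1)\bigr),\qquad h(r)=\frac{\log r}{\log\log r+o(1)}.\tag{2.4}$$

**Lemma 2.5.** *The function $\Psi=2+h$ satisfies*
$$\xi\Psi(\xi)+\eta\Psi(\eta)-\xi\Psi(\eta)\ge\xi+\eta-2\qquad\text{for all }\xi,\eta\ge0.$$

*Proof.* The assertion is equivalent to
$$\xi\bigl(1+h(\eta)-h(\xi)\bigr)\le\eta\bigl(1+h(\eta)\bigr)+2.\tag{2.5}$$
We first let $\eta\ge1$ and prove (2.5) without the term 2. If $\xi\le\eta$, the left side is at most $\eta h(\eta)$. If $\xi>\eta$, put $d=h(\xi)-h(\eta)$. We may assume $d<1$, since otherwise the left side is nonpositive. With $\Lambda=\Lambda(1+h(\eta))$ we have
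$$\log(\xi/\eta)=H(h(\eta)+d)-H(h(\eta))\le d\Lambda.$$
The inequality $te^{-t}\le e^{-1}$ at $t=(1-d)\Lambda$, together with (2.3), gives
$$\frac{\xi}{\eta}(1-d)\le(1-d)e^{d\Lambda}\le\frac{e^{\Lambda-1}}{\Lambda}=1+h(\eta).$$
Finally, for $\eta<1$ the left side of (2.5) has the same value as for $\eta=1$, so it is at most $1+h(1)=2$. ∎

## 3. Main results

Let $A$ be a Stieltjes matrix with $B\ne0$. Besides (2.1), we use that $K_s+K_s^T\le B$ and that $K_s$ and $K_s^T$ have disjoint supports. All matrices in (2.1) split as direct sums along the irreducible components of $A$, and the properties just listed pass to each component. To bound $\rho(T)$ from below, we may therefore restrict to a component whose Jacobi matrix has spectral radius $\mu$. So we assume that $A$ is irreducible whenever we bound the gain from above.

The matrix $D-B/\mu$ is then singular, positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem its kernel is spanned by a vector $v>0$, which we normalize by $v^TDv=1$. Letting $i,j$ run over the scalar unknowns, put
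$$c_{ij}=\frac{v_ib_{ij}v_j}{\mu},\qquad l^s_{ij}=\frac{v_i(K_s)_{ij}v_j}{\mu},\qquad \pi_j=\sum_ic_{ij}=v_j(Dv)_j.$$
Then
$$c_{ij}=c_{ji},\qquad c_{ii}=0,\qquad\sum_{i,j}c_{ij}=1,\qquad l^s_{ij}+l^s_{ji}\le c_{ij},\qquad l^s_{ij}l^s_{ji}=0.\tag{3.1}$$

The first lemma divides $v$ among the $r$ sweeps. Its convexity step is a form of Kingman's inequality [7]. The division can be viewed as a lifting of a reversible Markov chain, as in [2].

**Lemma 3.1.** *There are nonnegative vectors $y\neq0$ and $z_1,\dots,z_r$ such that*
$$\sum_sz_s=v,\qquad (D-K_s^T/\mu)z_s=W_sy,\qquad \sigma(T)\le\frac1R,\quad\text{where }R=v^Ty.$$

*Proof.* Let $t_0=1/\mu$. By (2.1), $T(t_0)v=v$. Thus the nonnegative matrix $T(t_0)$ has spectral radius 1, with a corresponding left eigenvector $y\ge0$. Then $y^TG(t_0)(D-t_0B)=0$, so the nonzero nonnegative vector $G(t_0)^Ty$ is a multiple of $v$. Scale $y$ so that $G(t_0)^Ty=v$, and put $z_s=(D-t_0K_s^T)^{-1}W_sy$. This gives the first two assertions.

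Write $T(t)=\sum_nt^nT_n$. The numbers
$$p(i,j,n)=y_i(T_n)_{ij}\,t_0^n\,v_j/R$$
form a probability distribution under which $i$ and $j$ have the same law, namely $(y_iv_i/R)_i$. The mean of $n$ is
$$t_0y^TT'(t_0)v/R=t_0y^TG(t_0)Bv/R=t_0v^TBv/R=1/R.$$
For $\lambda>\rho(T)$, the vector $x=(\lambda I-T)^{-1}\mathbf 1$ is positive and satisfies $Tx\le\lambda x$. Jensen's inequality gives
$$\lambda\ge\sum_i\frac{y_iv_i}{R}\,\frac{(Tx)_i}{x_i}=\sum_{i,j,n}p(i,j,n)\,\mu^n\,\frac{x_j/v_j}{x_i/v_i}\ge\mu^{1/R},$$
because the logarithm of the last fraction has mean zero. Hence $\rho(T)\ge\mu^{1/R}$. ∎

Put $f_s(j)=(z_s)_j/v_j$, so that $(f_1(j),\dots,f_r(j))$ is a probability vector for each $j$. Let $g_{ij}=-v_id_{ij}v_j\ge0$ for $i\ne j$. The equation for $z_s$ becomes
$$v_j(W_sy)_j=\pi_jf_s(j)-\sum_il^s_{ij}f_s(i)+\sum_{i\ne j}g_{ij}\bigl(f_s(j)-f_s(i)\bigr).\tag{3.2}$$
The next lemma eliminates the matrix and the orderings from the problem.

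**Lemma 3.2.** *Let $\psi:[0,1]\to[0,1]$ be nondecreasing, and put*
$$\Phi(\xi,\eta)=\xi\psi(\xi)+\eta\psi(\eta)-\max\{\xi\psi(\eta),\eta\psi(\xi)\}.$$
*If $\sum_s\Phi(\xi_s,\eta_s)\ge\beta>0$ for all probability vectors $(\xi_s)$ and $(\eta_s)$ in $\mathbb R^r$, then $\kappa(r)\le2/\beta$.*

*Proof.* Multiply (3.2) by $\psi(f_s(j))$ and sum over $s$ and $j$. The left side is at most $R$, because $\psi\le1$ and $\sum_sW_s\le I$. The terms containing $g_{ij}$ add up to
$$\sum_s\sum_{i<j}g_{ij}\bigl(f_s(j)-f_s(i)\bigr)\bigl(\psi(f_s(j))-\psi(f_s(i))\bigr)\ge0.$$
Grouping the other terms by unordered pairs and using (3.1), we obtain
$$R\ge\sum_{i<j}c_{ij}\sum_s\Phi\bigl(f_s(i),f_s(j)\bigr)\ge\beta/2.$$
Now apply Lemma 3.1. ∎

For the opposite inequality we construct matrices on which all $r$ sweeps are useful at once.

**Lemma 3.3.** *Let $\nu_0=1,\nu_1,\dots,\nu_{n-1}$ be positive integers, and let $\nu_{-1}=\nu_n=0$. Put $r=2\sum_\ell\nu_\ell$ and $p_\ell=\nu_\ell/(\nu_{\ell-1}+\nu_\ell)$ for $0\le\ell\le n$. Then*
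$$\kappa(r)\ge\sum_{\ell=0}^np_0p_1\cdots p_{\ell-1},$$
*where the empty product is 1.*

*Proof.* Consider the graph whose vertices are the maps $\alpha:\{1,\dots,r\}\to\{0,\dots,n\}$ that take each value $\ell$ exactly $\nu_{\ell-1}+\nu_\ell$ times. Call $\alpha(s)$ the level of $s$. Join $\alpha$ and $\alpha'$ if $|\alpha(s)-\alpha'(s)|=1$ for every $s$.

Suppose that $t_\ell$ indices rise from level $\ell$ in passing from $\alpha$ to a neighbour. The number of indices of level at most $\ell$ is preserved, so $t_\ell$ indices fall from level $\ell+1$. Thus $t_{\ell-1}+t_\ell=\nu_{\ell-1}+\nu_\ell$ with $t_{-1}=0$, and $t_\ell=\nu_\ell$ by induction. Conversely, raising any $\nu_\ell$ indices of each level $\ell$ and lowering the others produces a neighbour. Hence the graph is regular. Moreover, if $\alpha(s)=\ell$, then $s$ rises in exactly a fraction $p_\ell$ of the neighbours of $\alpha$.

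Let $P$ be the adjacency matrix divided by the degree, and let $0<\mu<1$. Then $A=I-\mu P$ is a Stieltjes matrix, and for $k=1$ its Jacobi matrix has spectral radius $\mu$. Let sweep $s$ be the Gauss–Seidel sweep in order of decreasing $\alpha(s)$. Then $L_s=\mu P_s$, where $P_s$ keeps the entries $(\alpha,\alpha')$ of $P$ with $\alpha'(s)=\alpha(s)+1$. Let $E_s$ select the vertices with $\alpha(s)=0$. Since $\nu_0=1$, we have $\sum_sE_s=I$.

At a vertex with $\alpha(s)=0$, the vector $P_s^\ell\mathbf 1$ has the entry $p_0\cdots p_{\ell-1}$, and $p_n=0$. As $A\mathbf 1=(1-\mu)\mathbf 1$, all row sums of $T\ge0$ are equal, and
$$\rho(T)=1-(1-\mu)\sum_{\ell=0}^n\mu^\ell p_0\cdots p_{\ell-1}.$$
Letting $\mu\to1$ proves the lemma. ∎

**Theorem 3.4.** *For a Stieltjes matrix, every $r$-sweep method with scalar weights satisfies $\rho(T)\ge\mu^2$. Moreover,*
$$\kappa(1)=2,\qquad \frac94\le\kappa(2)\le\frac{12}5.$$

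*Proof.* Let $W_s=\beta_sI$, so that $\sum_s\beta_s\le1$. In Lemma 3.1 put $\zeta_s=(D-K_s^T/\mu)^{-1}y\ge0$. Then $v=\sum_s\beta_s\zeta_s$. Since $K_s+K_s^T\le B$ and $D-B/\mu$ is positive semidefinite,
$$\zeta_s^Ty\ge\zeta_s^T\Bigl(D-\frac{B}{2\mu}\Bigr)\zeta_s\ge\frac12\zeta_s^TD\zeta_s.$$
By convexity, $R\ge\frac12\sum_s\beta_s\zeta_s^TD\zeta_s\ge\frac12v^TDv=\frac12$. This proves the first assertion and $\kappa(1)\le2$. The Gauss–Seidel method for a matrix of order 2 has gain 2.

For $r=2$ we use Lemma 3.2 with $\psi(t)=\min\{1,2t\}$. Up to symmetry there are two cases.

- The vectors are $(\xi,1-\xi)$ and $(\eta,1-\eta)$ with $\xi\le\eta\le\frac12$. The sum in Lemma 3.2 is
$$2(\xi^2-\xi\eta+\eta^2)+1-\eta\ge\tfrac32\eta^2+1-\eta\ge\tfrac56.$$
- The vectors are $(\xi,1-\xi)$ and $(1-\eta,\eta)$ with $\xi,\eta\le\frac12$. With $t=\xi+\eta$, the sum is $2t^2-3t+2\ge\frac78$.

Hence $\kappa(2)\le12/5$.

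For the lower bound take $k=1$ and $A=\operatorname{diag}(1,2,2,1)-\mu\operatorname{tridiag}(1,0,1)$, whose Jacobi matrix has spectral radius $\mu$. Take components 3 and 4 from the forward Gauss–Seidel sweep, and components 1 and 2 from the backward sweep. Substitution shows that the positive vector $(\mu,1,1,\mu)^T$ is an eigenvector of $T$, and
$$\rho(T)=\mu^2(3+\mu)/4<\mu^2.$$
The gain tends to $9/4$ as $\mu\to1$. ∎

We now come to the principal result.

**Theorem 3.5.** *For every $r\ge1$,*
$$h(r)\le\kappa(r)\le h(r)+4.$$
*The lower bound holds already for point Gauss–Seidel sweeps with weights 0 and 1.*

*Proof.* **Upper bound.** By Theorem 3.4 we may assume $r\ge2$. Put $u=h(r)$, $q=q(u)$ and $X=eqr$. Then
$$H(u+1)\ge H(u)+\Lambda(u)=\log X,$$
so $\Psi(X)\le u+3$. Take $\psi(t)=\Psi(Xt)/\Psi(X)$. Lemma 2.5, applied to $(X\xi,X\eta)$ and to $(X\eta,X\xi)$, gives
$$\Phi(\xi,\eta)\ge\frac{\xi+\eta-2/X}{\Psi(X)}.$$
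Lemma 3.2 therefore yields
$$\kappa(r)\le\frac{\Psi(X)}{1-r/X}\le u+3+\frac{u+3}{eq-1}.$$
The last integrand in (2.2) is at most $\frac12$ on $[1,e]$, and $H(u)\ge\log2$. Hence $q\ge1+2\log2>4/(e-1)$. It follows that $u+3\le q+3\le eq-1$, and so $\kappa(r)\le u+4$.

**Lower bound.** Define
$$u_1=1,\qquad q_j=\lfloor q(u_j)\rfloor,\qquad u_{j+1}=1+\frac{q_j}{q_j+1}\,u_j.\tag{3.3}$$
By (2.3), $q_j+1>u_j\Lambda(u_j)$. Thus $u_{j+1}-u_j>1-1/\Lambda(u_j)\ge0$, and
$$H(u_{j+1})-H(u_j)\ge\Lambda(u_j)-1\ge\log q_j.\tag{3.4}$$
We have $q_1=1$, $u_2=\frac32$ and $q_j\ge q_2=3$ for $j\ge2$.

Apply Lemma 3.3 with $\nu_\ell=q_{n-1}q_{n-2}\cdots q_{n-\ell}$ for $0\le\ell<n$, and denote the resulting number of sweeps by $r_n$. Then $p_0=1$, and $p_\ell=q_{n-\ell}/(q_{n-\ell}+1)$ for $1\le\ell<n$. By (3.3), the sum in that lemma is $1+u_n$. Hence
$$\kappa(r_n)\ge1+u_n,\qquad r_1=2,\qquad r_{n+1}=2+q_nr_n.\tag{3.5}$$
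In particular,
$$r_{n+1}\le2q_1\cdots q_n\Bigl(1+1+\frac13+\frac19+\cdots\Bigr)=5q_1\cdots q_n.$$
The last integrand in (2.2) is concave, so the trapezoidal rule on $[1,3]$ gives
$$H(3/2)\ge\frac{\log2}{1+\log2}+\frac12\,\frac{\log3}{1+\log3}>\frac23.$$

Let $r\ge4=r_2$, and choose $n\ge2$ with $r_n\le r<r_{n+1}$. By (3.4) and $e^{5/3}>5$,
$$H(1+u_n)\ge H(u_n)+\Lambda(u_n)\ge H(3/2)+1+\log(q_1\cdots q_n)>\log r.$$
Thus $h(r)\le1+u_n\le\kappa(r_n)\le\kappa(r)$. For $r\le3$ we have $H(2)\ge H(3/2)+\frac12\Lambda(3/2)>\frac53>\log r$, so $h(r)<2\le\kappa(r)$. ∎

Combining Theorem 3.5 with (2.4) gives the following.

**Corollary 3.6.** *As $r\to\infty$,*
$$\kappa(r)=\frac{\log r}{\log\log r+o(1)}.$$
*As $\sigma\to\infty$, the least $r$ with $\kappa(r)\ge\sigma$ is $\bigl((1+o(1))\,\sigma\log\sigma\bigr)^{\sigma}$.*

For point methods, a large gain also requires many nonzero entries in some row.

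**Theorem 3.7.** *Let $k=1$, and let $A$ be a Stieltjes matrix with at most $\Delta$ nonzero off-diagonal entries in each row. Then $\rho(T)\ge\mu^{\Delta+2}$ for every $r$ and every $r$-sweep method.*

*Proof.* Here $g_{ij}=0$. Put $F_{ij}=\sum_sl^s_{ij}f_s(i)\le c_{ij}$ and $F=\sum_{i,j}F_{ij}$. Summing (3.2) gives
$$R\ge1-F=\sum_s\sum_{i,j}(c_{ji}-l^s_{ji})f_s(j).$$
All terms of this sum are nonnegative. If $l^s_{ij}>0$, then $l^s_{ji}=0$, and (3.2) gives $f_s(j)\ge l^s_{ij}f_s(i)/\pi_j$. Consequently
$$R\ge1-F\ge\sum_{i,j}F_{ij}\frac{c_{ij}}{\pi_j}.\tag{3.6}$$
The sum of $\pi_j$ over all pairs $(i,j)$ with $c_{ij}>0$ is at most $\Delta$. By the Cauchy–Schwarz inequality, the right side of (3.6) is at least $\sum F_{ij}^2/\pi_j\ge F^2/\Delta$. Hence
$$\Delta(1-F)\ge F^2\ge1-2(1-F),$$
and $R\ge1/(\Delta+2)$. ∎

We say that Hermitian matrices are *simultaneously diagonalizable by congruence* if there is one nonsingular $Z$ such that $Z^HCZ$ is diagonal for each matrix $C$ among them. Commuting Hermitian matrices have this property.

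**Corollary 3.8.** *Let $A$ be a Hermitian generalized M-matrix whose blocks are simultaneously diagonalizable by congruence. Then every $r$-sweep method satisfies $\rho(T)\ge\mu^{\kappa(r)}$. For scalar weights, $\rho(T)\ge\mu^2$.*

*Proof.* The matrix $I_m\otimes Z$ commutes with every $E_s$. The congruence by this matrix therefore changes $T$ and $D^{-1}B$ by a similarity. After a permutation, it turns $A$ into a direct sum of $k$ real symmetric matrices with nonpositive off-diagonal entries. Each of these maps the vector $u$ of Definition 2.2 to a positive vector, and so is a Stieltjes matrix. The method splits accordingly into $k$ point $r$-sweep methods. Apply Definition 2.3 and Theorem 3.4 to a summand whose Jacobi matrix has spectral radius $\mu$. ∎

Symmetry is needed in Theorem 3.5. For $I-\mu P$, with $P$ a cyclic permutation matrix of order $m$, one Gauss–Seidel sweep along the cycle has gain $m$. The assumption on the blocks in Corollary 3.8 is needed as well. Without it, the square-root acceleration usually associated with overrelaxation can occur within the range (1.2).

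**Theorem 3.9.** *For every sufficiently small $\delta>0$ there is a real symmetric generalized M-matrix with $m=5$, $k=3$ and $\mu=\sqrt{1-\delta^2}$, and a 5-sweep method with $0\le\gamma_s\le\omega_s\le1$, such that*
$$\rho(T)=1-\delta/4+O(\delta^2).$$
*In particular, $\sigma(T)\sim1/(2\delta)$ is unbounded as $\delta\to0$.*

*Proof.* Number the blocks $0,1,\dots,4$. For $1\le j\le4$, let $j^*\in\{1,\dots,4\}$ be congruent to $j+2$ modulo 4, and let $w_j=(1,\cos\frac{j\pi}2,\sin\frac{j\pi}2)^T$. Put
$$A_{00}=\operatorname{diag}(4,3,3),\qquad A_{jj}=2I,\qquad A_{0j}=A_{j0}=-\mu w_jw_j^T,$$
and let the other blocks vanish. Since $w_j^Tw_j=2$ and $\sum_jw_jw_j^T=\operatorname{diag}(4,2,2)$, Definition 2.2 holds with $u=\mathbf 1$. The Jacobi matrix is 2-cyclic, and block $(0,0)$ of its square is $\mu^2\operatorname{diag}(1,\frac23,\frac23)$. So its spectral radius is $\mu$.

Take block $j$ from a Gauss–Seidel sweep whose ordering begins with $j^*,0,j$. Take block 0 from a fifth sweep with $\gamma_5=0$ and $\omega_5=\omega=\frac1{12}+\frac\delta2$.

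Put $\xi_j=w_j^Tx_j$, $\eta_j=w_j^Tx_0$ and
$$S_{jl}=w_j^TA_{00}^{-1}w_l=\tfrac14+\tfrac13\cos\tfrac{(j-l)\pi}2.$$
The vector $\eta$ determines $x_0$ and ranges over the orthogonal complement of $(1,-1,1,-1)^T$. Also $Tx=0$ whenever $\xi=\eta=0$. Since $S_{jj^*}=-\frac1{12}$, the nonzero eigenvalues of $T$ are those of the map
$$\xi_j'=\mu^2\bigl[(S\xi)_j-\tfrac1{12}(\mu\eta_{j^*}-\xi_{j^*})\bigr],\qquad \eta'=(1-\omega)\eta+\omega\mu S\xi.$$
The circulant $S$ has eigenvalues $1,\frac23,0,\frac23$. In the Fourier basis the map splits into the scalar $\mu^2/12$, one copy of $V_0$ and two copies of $V_1$, where
$$V_0=\begin{bmatrix}\frac{13}{12}\mu^2&-\frac1{12}\mu^3\\ \omega\mu&1-\omega\end{bmatrix},\qquad V_1=\begin{bmatrix}\frac7{12}\mu^2&\frac1{12}\mu^3\\ \frac23\omega\mu&1-\omega\end{bmatrix}.$$
The row sums of $V_1\ge0$ are at most $35/36$. Furthermore,
$$\operatorname{tr}(I-V_0)=\frac\delta2+\frac{13}{12}\delta^2,\qquad\det(I-V_0)=\omega\delta^2\Bigl(1-\frac{\mu^2}{12}\Bigr)=\frac{11}{144}\delta^2+O(\delta^3).$$
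The discriminant is $-\delta^2/18+O(\delta^3)$, which is negative for small $\delta$. The eigenvalues of $V_0$ are then complex conjugates, with squared modulus $\det V_0=1-\delta/2+O(\delta^2)$. ∎

## 4. Applications to matrices from partial differential equations

The Euler matrices of [13, Section 4] act on a rectangular grid, with zero values outside it, by
$$(Ax)_{i,j}=Cx_{i,j}-A_1^+x_{i-1,j}-A_1^-x_{i+1,j}-A_2^+x_{i,j-1}-A_2^-x_{i,j+1}.\tag{4.1}$$
Here $A_1^\pm$ and $A_2^\pm$ are Hermitian positive semidefinite $k\times k$ matrices whose sum $C$ is positive definite. Each grid point is one block.

**Theorem 4.1.** *Suppose that $A_1^\pm$ and $A_2^\pm$ are simultaneously diagonalizable by congruence. Then every $r$-sweep method for (4.1) satisfies*
$$\rho(T)\ge\mu^{\min\{\kappa(r),\,6\}}.$$
*For scalar weights, $\rho(T)\ge\mu^2$.*

*Proof.* As in Corollary 3.8, it suffices to treat $k=1$. By continuity of the spectral radius we may assume that the four coefficients $a_1^\pm,a_2^\pm$ are positive. A positive diagonal similarity replaces each pair $a_\ell^\pm$ by its geometric mean, and it carries $r$-sweep methods to $r$-sweep methods. The resulting matrix is symmetric and irreducibly diagonally dominant, so it is a Stieltjes matrix. Now use Definition 2.3, Theorem 3.4, and Theorem 3.7 with $\Delta=4$. ∎

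Two Hermitian matrices with positive definite sum are always simultaneously diagonalizable by congruence. The hypothesis therefore holds in one space dimension ($A_2^\pm=0$), and whenever $A_\ell^+=A_\ell^-$ for $\ell=1,2$. It does not hold for general two-dimensional flux matrices.

For the elliptic problem of [13, Example 5.3] we can find the exact limit.

**Theorem 4.2.** *Let $A=\operatorname{tridiag}(-I,C,-I)$ have $m$ block rows, where $C=\operatorname{tridiag}(-1,4,-1)$ has order $k$. The supremum of $\sigma(T)$ over all $r$ and all $r$-sweep methods tends to 3 as $k,m\to\infty$.*

*Proof.* Diagonalizing $C$ reduces the problem to the point matrices $I-a\operatorname{tridiag}(1,0,1)$ of order $m$. The largest value of $a$ is $a_*=1/(4-2\cos\frac\pi{k+1})<\frac12$. With $\theta=\pi/(m+1)$ we have $\mu=2a_*\cos\theta$.

For the upper bound take $a=a_*$. Then $v_j$ is proportional to $\sin j\theta$, and
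$$\pi_j=\frac{2\sin^2j\theta}{m+1},\qquad\frac{c_{j\pm1,j}}{\pi_j}=\frac12(1\pm\tan\theta\cot j\theta).$$
Since $\sum_iF_{ij}\le\pi_j$ and $\sum_j\pi_j|\cot j\theta|\le1$, (3.6) gives $2(1-F)\ge F-\tan\theta$. Thus $\sigma(T)\le3/(1-\tan\theta)$ for $m\ge4$.

For the lower bound take $r=m$. Let sweep $s$ be the Gauss–Seidel sweep from both ends towards block $s$, and keep only block $s$ from it. For each point matrix, $G=[a^{|i-j|}]$, and multiplying out gives
$$0\le T\le a^2(I+G).$$
The right side increases with $a$, so it suffices to estimate it for $a=a_*$.

The matrix $(1-a^2)G^{-1}$ equals $\operatorname{tridiag}(-a,1+a^2,-a)$, except that its first and last diagonal entries are 1. Let $\theta'=\pi/(m+3)$, $\mu'=2a\cos\theta'$ and $x_j=\sin((j+1)\theta')$. Using $\sin\theta'\ge a\sin2\theta'$ in the first and last rows, we get
$$(1-a^2)G^{-1}x\ge(1+a^2-\mu')x.$$
Multiplying by $G\ge0$ shows that $\rho(G)\le(1-a^2)/(1+a^2-\mu')$. Hence
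$$1-\rho(T)\ge\frac{(1-a^2)(1-\mu')}{1+a^2-\mu'}.$$
As $k,m\to\infty$, we have $a\to\frac12$, $\mu\to1$ and $(1-\mu')/(1-\mu)\to1$. The right side is therefore $(3+o(1))(1-\mu)$, which gives $\sigma(T)\ge3-o(1)$. ∎

## 5. Numerical examples

**Example 5.1.** The recursions (3.3) and (3.5) give the following lower bounds.

| Number of sweeps $r$ | 4 | 14 | 72 | 578 |
|---|---|---|---|---|
| Gain as $\mu\to1$ | $5/2$ | $25/8$ | $181/48\approx3.77$ | $241/54\approx4.46$ |

**Example 5.2.** The matrix of [13, Example 5.2] is (4.1) on a $3\times4$ grid, with
$$A_1^\pm=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad A_2^\pm=\begin{bmatrix}2&\pm2\\\pm2&2\end{bmatrix}.$$
These blocks commute, and $A_2^+A_2^-=0$. After diagonalization, the matrix is block triangular with diagonal blocks $\operatorname{tridiag}(-1,6,-1)$ and $\operatorname{tridiag}(-3,10,-3)$ of order 3. Every iteration matrix (1.3) inherits this triangular form. In particular $\mu^2=0.18$.

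The first four splittings used in [13] are sweeps in our sense. For equal weights and $r=1,\dots,4$, the spectral radii reported there are $0.1801$, $0.2901$, $0.2844$ and $0.2959$, in agreement with Theorem 4.1. For the nonscalar weights tried there, all four values are $0.1801$.

In fact no sweeps or weights can go below $0.18$ in this example. Let $j\in\{1,3\}$ be an end point of a tridiagonal matrix of order 3. Then $\pi_j=c_{2j}$, and (3.1) and (3.2) give
$$l^s_{2j}f_s(2)+l^s_{j2}f_s(j)\le c_{2j}f_s(j).$$
Summing over $s$ and $j$ gives $F\le\frac12$, so $\rho(T)\ge\mu^2$ for every $r$. Grid lines of three points are too short to show a gain above 2, whereas the path of four points in Theorem 3.4 shows one.

## 6. Conclusions

For Stieltjes matrices and parameters in the range (1.2), the best gain of $r$ parallel sweeps lies between $h(r)$ and $h(r)+4$. Varga's bound 2 can thus be exceeded by any factor, but only with nonscalar weights and with superexponentially many sweeps. For line relaxation of the model elliptic problem, the best gain tends to 3 even when $r$ is unrestricted. For Hermitian generalized M-matrices with arbitrary blocks, the gain is unbounded already for $r=5$.

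We have not determined the exact value of $\kappa(r)$ for $r\ge2$. We also do not know whether the gain is bounded for the matrices (4.1) without the hypothesis of Theorem 4.1.
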